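\documentclass[10pt,aps,pre,amsmath,amsfonts,amssymb,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}
\newcommand{\NN}{\mathcal N}
\newcommand{\tree}{\mathfrak t}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{FORCE learning turns weakly driven high-dimensional chaotic maps into calibrated samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chaotic recurrent network has an internal source of variability. Can a local learning rule make it reproduce the variability of data? We prove that it can in a discrete time, spherical version of the model of Fournier and Urbani. The model has $N$ units, Gaussian multibody couplings with no linear term, and a linear readout whose feedback strength vanishes slowly with $N$. The readout is trained on one realization of a stationary ergodic signal with exponential tails and positive conditional densities, and is then frozen. If the interactions have bounded order and the signal is not Gaussian, the network makes a slowly growing number of steps per sample. We consider training lengths from order $N$ to $N\log N$. For most halting times $n$, and on any fixed horizon, the output of the frozen deterministic network approaches a stochastic process in total variation. This process has the exact conditional mean of the signal, and a Gaussian noise whose covariance is $\theta(n/N)$ times that of the innovations of the signal. For the local rule FORCE-I we find $\theta(\tau)=1-e^{-\tau}$, so the noise level calibrates itself. For unregularized FORCE-II we find $\theta(\tau)=\tau/(1-\tau)$ when $\tau<1$. In this setting FORCE-I therefore learns to sample exactly, as $N\to\infty$, the signals with independent Gaussian innovations. After a simple encoding it samples a Gaussian smoothing of any bounded stationary ergodic data source, to any prescribed accuracy.
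\end{abstract}

\maketitle

\section{Introduction}

Neural activity is variable even when the stimulus is fixed. One interpretation is that neural circuits represent probability distributions by sampling them. A circuit which does so needs a source of fluctuations, and it also needs a way to adjust their size to the statistics of its environment.

In artificial generative models both are supplied from outside. A diffusion model learns a drift, while the noise is injected with an amplitude chosen by the designer \cite{song}. Recurrent networks with injected noise can be trained in the same way \cite{chen}.

Random recurrent networks, on the other hand, fluctuate by themselves, because they are chaotic \cite{scs}. Sussillo and Abbott \cite{sa} trained such networks by adapting a linear readout whose output is fed back. In their FORCE algorithms the fluctuations are something to be suppressed. Fournier and Urbani \cite{fu} transferred these algorithms to a model with Gaussian multibody interactions and derived their dynamical mean field theory (DMFT). They distinguish a local rule, FORCE-I, which is regarded as suitable only for simple tasks, from the recursive least squares rule, FORCE-II. Among their open problems they ask how the readout weights explore their phase space, and whether chaos can serve as a bath which makes the readout sample a target distribution.

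Simulations show that deterministic or chaotic activity can be used for sampling \cite{jordan,terada,chaudhuri}. The closest work is Ref.~\cite{fugen}, where chaotic networks are trained as generative models with contrastive Hebbian rules, and the theory is left open. Recent mean field studies concern periodic driving, the learning of limit cycles, and the suppression of chaos by learning \cite{fudrive,fsu,vaidya}. We do not know of an earlier proof that a learning rule turns a noiseless chaotic random network into a sampler of its training distribution.

The purpose of this work is to give such a proof for a discrete time version of the model of Ref.~\cite{fu}, with no linear interactions and with weak feedback. No new algorithm is needed, since FORCE-I already does it. When the target is a stochastic signal, FORCE-I fits each sample exactly, including its unpredictable part. The predictable part is learned along a small number of directions. The unpredictable part accumulates in the remaining directions, where the activity is chaotic. After training, the overlap of these weights with the chaotic activity acts as a white noise. Each update both adds to these weights and erases part of them, and the two effects balance exactly when this noise has the covariance of the innovations of the target. The balance takes a number of samples of order $N$ to set in, so it is invisible when $N\to\infty$ at fixed time. Our results hold for most halting times and on a fixed horizon after halting.

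Several ingredients have precedents. For regression with independent inputs, the excess error $\gamma/(2-\gamma)$ of the normalized delta rule with step $\gamma$ is classical \cite{slock}, as is the variance $\tau/(1-\tau)$ of minimum norm interpolation \cite{hastie}. Nakkiran and Bansal \cite{nb} conjectured that interpolating classifiers behave like samplers, and proved a version of this for nearest neighbors. Weak signals are known to be decodable from chaotic activity \cite{toyoizumi}, and an equivalence between chaotic networks and noisy linear ones is developed in Ref.~\cite{clark}. The difficulty here is that the regressors are produced by a single deterministic map, iterated more often than it has degrees of freedom, and that after training the output is fed back into this map.

The paper is organized as follows. In Sec.~\ref{sec:model} we define the model and the algorithms. In Sec.~\ref{sec:result} we state the main theorem and derive its consequences for generative modeling. The proof occupies the next three sections: Sec.~\ref{sec:chaos} treats the chaotic activity, Sec.~\ref{sec:learning} the readout weights, and Sec.~\ref{sec:free} the network after halting. In Sec.~\ref{sec:conclusion} we discuss what remains open.

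\section{A high-dimensional chaotic map with a readout}\label{sec:model}

\subsection{The dynamical system}

The state $x_t$ lies on the unit sphere of $\RR^N$, and $x_1$ is uniform. The dynamics is
\beq
r_t=\xi(x_t),\qquad x_{t+1}=\frac{r_t+\eps h_t}{\mu_t},\qquad \mu_t=|r_t+\eps h_t|,
\label{dyn}
\eeq
where $h_t$ is an input and
\beq
\xi_i(x)=\frac1{\sqrt N}\sum_{p\ge2}c_p\sum_{j_1,\dots,j_p}J_i^{j_1\dots j_p}x_{j_1}\cdots x_{j_p}.
\eeq
The couplings $J$ are independent standard Gaussians, drawn once and for all. We assume that $c_p\ge0$ and that $\Xi(q)=\sum_{p\geq 2} c_p^2q^p$ is an entire function with $\Xi(1)=1$. The quadratic interaction of Ref.~\cite{fu} is $\Xi(q)=q^2$. Equation~\eqref{dyn} is the discrete time dynamics of that paper in the case where the leak erases the old state in one step, with the spherical constraint imposed by rescaling.

The network has a fixed number $d$ of outputs. It produces a sample $z_n\in\RR^d$ every $\Delta$ steps, and the last sample is fed back:
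\beq
h_t=u_0+\sum_{a=1}^d z^a_{\lfloor t/\Delta\rfloor}\,u_a .
\label{input}
\eeq
Here $u_0,\dots,u_d$ are deterministic orthonormal vectors. The readout is a $d\times N$ matrix $W$. It acts on the currents $r_t$, which play the role of the firing rates of Ref.~\cite{sa} (in Ref.~\cite{fu} it acts on $x_t$).

The feedback should steer the chaos without suppressing it. We let $\eps$ and the integer $\Delta\ge1$ depend on $N$, with
\beq
\Delta\log\log N\ll\log(1/\eps)\ll\frac{\log N}{\Delta}.
\label{scaling}
\eeq
For example, one can take $\eps=e^{-\sqrt{\log N}}$ and any $\Delta\le\log\log N$.

\subsection{The target}

The target is a process $(f_n)_{n\in\mathbb Z}$ in $\RR^d$. It is independent of $J$ and $x_1$, and its law does not depend on $N$. We assume the following.
\begin{enumerate}
\item[(A1)] It is stationary and ergodic, and $\EE e^{a|f_0|}<\infty$ for some $a>0$.
\item[(A2)] Almost surely, the law of $f_1$ given $f_{\le0}$ has a density which is positive almost everywhere.
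\item[(A3)] At least one of the following holds: $\Xi$ is not a polynomial; $\Delta\to\infty$; the process $f$ is Gaussian.
\end{enumerate}
Assumption (A3) makes the network nonlinear enough for the task. No Markov property or mixing rate is required. We write
\beq
F_n=\EE[f_n\,|\,f_{<n}]=F(f_{n-1},f_{n-2},\dots),\qquad \eta_n=f_n-F_n,\qquad \Sigma=\EE\,\eta_n\eta_n^T .
\eeq
The $\eta_n$ are the innovations. By (A2), $\Sigma$ is positive definite.

\subsection{The FORCE algorithms}

Training starts from $W_0=0$ and lasts until a halting time $n_h$. For $n\le n_h$ the signal that is fed back is $z_n=f_n$.
\begin{itemize}
\item \underline{FORCE-I}, with a fixed rate $\gamma\in(0,2)$:
\beq
W_n=W_{n-1}+\gamma\,\frac{(f_n-W_{n-1}r_{n\Delta})\,r_{n\Delta}^T}{|r_{n\Delta}|^2}.
\label{force1}
\eeq
The value $\gamma=1$ is the error-free rate identified in Ref.~\cite{fu}. It gives $W_nr_{n\Delta}=f_n$, so the network is driven by its own output. For $\gamma\ne1$ the feedback is clamped to the target.
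\item \underline{FORCE-II}, without regularization: $W_n$ is the matrix of smallest Frobenius norm such that $W_nr_{j\Delta}=f_j$ for $1\le j\le n$. This is the limit of recursive least squares when its regularization parameter tends to zero, for $n<N$.
\end{itemize}
After halting, the weights are frozen and the network is autonomous:
\beq
z_n=W_{n_h}r_{n\Delta},\qquad n>n_h .
\eeq
No noise enters these equations.

\section{The law of the output after training}\label{sec:result}

\subsection{The effective temperature}

For $\theta>0$, let $Q^K_\theta(\,\cdot\,|f_{\le n})$ be the law of $(z_{n+1},\dots,z_{n+K})$ under the recursion
\beq
z_j=F(z_{j-1},z_{j-2},\dots)+\sqrt\theta\,\Sigma^{1/2}B_j,\qquad z_{\le n}=f_{\le n},
\label{effective}
\eeq
where the $B_j$ are independent standard Gaussian vectors. By (A2) this law does not depend on the version of $F$. We call $\theta$ the temperature.

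Let $\mathcal D$ be the record of training. It contains $n_h$, the target up to $n_h$, and all states, currents and weights up to time $n_h\Delta$. Given $\mathcal D$, the future is random only because the couplings are not known.

\begin{theorem}\label{main}
Assume \eqref{scaling} and (A1)--(A3), and fix $c>0$ and $K\ge1$. Let $n_h$ be uniform on $\{1,\dots,T\}$ and independent of everything else, where $T=T_N$ and the function $\theta$ are as follows:
\begin{align}
&\text{FORCE-I:}&& cN\le T\le N\log N, && \theta(\tau)=\frac{\gamma}{2-\gamma}\left(1-e^{-\gamma(2-\gamma)\tau}\right),\\
&\text{FORCE-II:}&& cN\le T\le(1-c)N, && \theta(\tau)=\frac{\tau}{1-\tau}.
\end{align}
Then, in probability as $N\to\infty$,
\beq
d_{\rm TV}\Big({\rm Law}(z_{n_h+1},\dots,z_{n_h+K}\,|\,\mathcal D),\;Q^K_{\theta(n_h/N)}(\,\cdot\,|f_{\le n_h})\Big)\to0 .
\label{tv}
\eeq
\end{theorem}

Equivalently, Eq.~\eqref{tv} holds for all but $o(T)$ deterministic halting times. All these rules learn the conditional mean, and they differ only in temperature. FORCE-II reaches $\theta=1$ at $n_h=N/2$ and then overheats. FORCE-I relaxes to $\gamma/(2-\gamma)$, which equals one exactly at the error-free rate.

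\subsection{Generative modeling}

In this subsection we assume \eqref{scaling} and use FORCE-I with $\gamma=1$. We take $N\ll T\le N\log N$, with $n_h$ as in Theorem~\ref{main}. Then $\theta(n_h/N)\to1$ in probability, and Eq.~\eqref{tv} holds with $Q_1^K$.

\begin{corollary}\label{exact}
Suppose that (A1)--(A3) hold and that $\eta_n$ is Gaussian and independent of $f_{<n}$. Then, for each fixed $K$, the law of the next $K$ outputs given $\mathcal D$ approaches in total variation the law of the next $K$ values of the target given its past, in probability. Moreover, there is a sequence $K_N\to\infty$ such that, for every $l$ and every bounded measurable $\varphi$,
\beq
\frac1{K_N}\sum_{j=1}^{K_N}\varphi(z_{n_h+j},\dots,z_{n_h+j+l})\to\EE\,\varphi(f_0,\dots,f_l)\qquad\text{in probability.}
\eeq
\end{corollary}

\begin{proof}
Here $Q_1^K$ is the conditional law of the target. Since Eq.~\eqref{tv} holds for every fixed horizon, it holds for a horizon $2K_N$ that diverges slowly enough. The ergodic theorem for $f$ gives the last claim.
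\end{proof}

The second statement concerns a single trajectory of a single network. The corollary covers ergodic Gaussian processes with $\Sigma>0$, and discretized Langevin dynamics in an ergodic steady state with exponential tails.

General data can be encoded as follows: hold each data point for $M$ samples, and add strong white noise during training. This is the observation process of stochastic localization, whose use for sampling is reviewed in Ref.~\cite{montanari}. Let $(Y_i)$ be a nonconstant stationary ergodic sequence in $\RR^d$ with $|Y_i|\le R$, for instance independent samples of an unknown distribution. Fix $s>0$ and an integer $M\geq 2$, and put
\beq
f_n=Y_{\lceil(n+U)/M\rceil}+s\sqrt M\,B_n ,
\label{encoding}
\eeq
where $U$ is uniform on $\{1,\dots,M\}$ and $U,Y,B$ are independent. A block is a set of $M$ consecutive times that share the same index of $Y$.

\begin{corollary}\label{data}
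Suppose that $\Xi$ is not a polynomial or that $\Delta\to\infty$, and train on the signal \eqref{encoding}. Consider the averages of the output over the first $K$ complete blocks after $n_h$. Their joint law is within
\beq
\frac{2R^2}{s^2}\sqrt{\frac{K+1}{M}}+o(1)
\eeq
in total variation of the law of $(Y_i+sB_i)_{1\le i\le K}$, as $N\to\infty$.
\end{corollary}

\begin{proof}
The sequence of blocks is ergodic, since it pairs an ergodic sequence with an independent i.i.d.\ one. With the uniform phase $U$, this gives (A1). Given the past, $f_n$ has a law $\pi$ which is a mixture of Gaussians $\NN(Y,s^2MI)$, with $|Y|\le R$ and $\EE Y=F_n$. This gives (A2).

Let $Z,Z'$ be conditionally independent copies of $(Y-F_n)/(s\sqrt M)$. Then $Z\cdot Z'$ is centered and bounded by $4R^2/(s^2M)$. Bounding the relative entropy by $\log(1+\chi^2)$ and using Hoeffding's lemma, we get
\beq
{\rm KL}\big(\pi\,\|\,\NN(F_n,s^2MI)\big)\le\log\EE\, e^{Z\cdot Z'}\le\frac{8R^4}{s^4M^2}.
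\eeq
Among constant covariances $S$, the quantity $\EE\,{\rm KL}(\pi\|\NN(F_n,S))$ is smallest at $S=\Sigma$. By the chain rule, the expected relative entropy of the next $(K+1)M$ target values with respect to $Q_1^{(K+1)M}$ is therefore at most $8(K+1)R^4/(s^4M)$. Pinsker's inequality and Theorem~\ref{main} give the stated distance between the output and the target, jointly with their common past.

The past determines $U$ almost surely, because the average of $|f_n-f_{n-1}|^2$ along a residue class modulo $M$ is strictly largest at the block boundaries. The block averages are thus the same function of the two sequences, and for the target they are distributed as $(Y_i+sB_i)$.
\end{proof}

Taking $s$ small and then $M$ large makes both the smoothing and the error as small as desired.

\section{The chaotic term on long timescales}\label{sec:chaos}

In this section we show that $r_t$ is the sum of a fresh Gaussian vector, a low-dimensional response to the input, and a small remainder. We work up to time $T_*=(T+K)\Delta\le N(\log N)^2$.

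We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log N)^CY$ with $C$ independent of $N$ and of time. By Eq.~\eqref{scaling}, $\eps$ is smaller than any power of $1/\log N$ and larger than any power of $1/N$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(N^{-a})$ for every $a$. The operator norm is $\|\cdot\|$, and $|\cdot|$ is the Euclidean or Frobenius norm.

We use two standard facts \cite{ds}. An $L$-Lipschitz function on the unit sphere deviates from its mean by more than $u$ with probability at most $2e^{-c'Nu^2/L^2}$, for a universal $c'>0$. The singular values of a standard Gaussian $N_1\times N_2$ matrix with $N_1\ge N_2$ are within $\sqrt{N_2}+u$ of $\sqrt{N_1}$, except with probability $2e^{-u^2/2}$.

Until the end of the proof, we replace $z_n$ by $0$ in Eq.~\eqref{input} whenever $|z_n|>(\log N)^{3/2}$, so that $|h_t|\le(\log N)^2$. By (A1), this cutoff does not act during training, with probability tending to one.

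\subsection{Elementary estimates}

Let $\mathcal H$ be the Hilbert sum of the spaces of symmetric tensors of orders $p\ge2$ on $\RR^N$. Put $\Phi(x)=(c_px^{\otimes p})_p$, so that $\langle\Phi(x),\Phi(y)\rangle=\Xi(x\cdot y)$. Define
\beq
X(x,y)=\Phi(x+y)-\Phi(x)-\Phi(y).
\eeq
For $A\in\mathcal H$, let $A[x]$ be obtained by contracting one index of each component with $x$. Then $|A[x]|^2=\sum_\nu(A_\nu\cdot x)^2$ for vectors $A_\nu\in\RR^N$ with $\sum_\nu|A_\nu|^2=|A|^2$. Hence, for a fixed $A$ and a random vector $y$,
\beq
\EE\, yy^T\le\lambda^2I\quad\Longrightarrow\quad\EE|A[y]|^2\le\lambda^2|A|^2.
\label{iso}
\eeq
For $|x|,|y|\le2$, the binomial formula, the Cauchy--Schwarz inequality and $\Xi(16)<\infty$ give
\beq
\begin{gathered}
|\Phi(y)|\le C|y|^2,\qquad |\Phi(x)-\Phi(y)|\le C|x-y|,\\
|\langle A,X(x,y)\rangle|\le C\,|A[x]|\,|y|,\qquad |\langle A,\Phi(y)\rangle|\le C\,|A[y]|\,|y|.
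\end{gathered}
\label{poly}
\eeq
Let $\omega$ be uniform on the sphere. Let $\iota=c_2I/N$, viewed as a tensor of order two, so that $|\iota|\le N^{-1/2}$. For fixed $A$,
\beq
|A[\omega]|\prec N^{-1/2}|A|\ \text{ w.o.p.},\qquad \EE\langle A,\Phi(\omega)-\iota\rangle^2\le CN^{-3/2}|A|^2.
\label{sphere}
\eeq
The first bound follows from Eq.~\eqref{iso} and concentration. For the second, the component of order two is centered, with variance at most $2|A|^2/N^2$. The second moment operator of the other components has squared Hilbert--Schmidt norm at most $\EE(\omega\cdot\omega')^6\le15N^{-3}$, where $\omega'$ is an independent copy of $\omega$.

\subsection{Revealing the couplings}

Write $\xi(x)=\mathbf J\Phi(x)$, with $\mathbf J$ linear. We use Gaussian conditioning, as in Ref.~\cite{bolthausen}. Suppose that orthonormal vectors $e_j\in\mathcal H$ are chosen one at a time, each as a function of the previous answers $\mathbf Je_i$ and of variables independent of $J$. Then the answers $g_j=\mathbf Je_j$ are independent $\NN(0,I/N)$ vectors, and they are independent of those variables.

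Before the dynamics starts, we reveal the directions in which the input can propagate. Consider rooted plane trees whose internal vertices have at least two children and whose leaves carry labels in $\{0,\dots,d\}$. To a single leaf with label $a$ we associate the vector $u_a$. To a tree $\tree$ whose root has subtrees $\tree_1,\dots,\tree_p$ we associate
\beq
V_\tree={\rm Sym}(v_{\tree_1}\otimes\dots\otimes v_{\tree_p}),\qquad v_\tree=\mathbf JV_\tree .
\eeq
Let $k=\lceil3\log N/\log(1/\eps)\rceil$, so that $\Delta\ll k\ll\log N$. We apply the Gram--Schmidt procedure to the tensors $V_\tree$ with at most $k$ leaves, in order of size, and then to the identity matrix. If a residual vanishes, we use any new orthogonal unit tensor. This gives queries $e_j$ and answers $g_j$, which we index by $-D\le j\le-1$. There are at most $(16(d+1))^l$ trees with $l$ leaves, so $D=N^{o(1)}$.

Let $E$ be the span of the $u_a$ and of these answers, and let $P$ be the orthogonal projector onto $E$.

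Put $\omega_j=g_j/|g_j|$. We represent the initial state as $x_1=\omega_0$ with an independent $g_0$, and set $e_0=0$. Define
\beq
\Pi_t=\sum_{j\le t}e_je_j^T,\qquad \Gamma_t=\sum_{j\le t}g_je_j^T .
\eeq
For $t\ge1$ the query $e_t$ and the number $\rho_t\ge0$ are given by
\beq
\rho_te_t=(1-\Pi_{t-1})\Phi(x_t),\qquad\text{so that}\qquad r_t=m_t+\rho_tg_t,\quad m_t=\Gamma_{t-1}\Phi(x_t).
\label{reveal}
\eeq
Equations~\eqref{dyn} and \eqref{reveal} express the trajectory in terms of the $g_j$ and the inputs alone.

Let $(\FF_t)_{t\ge-1}$ be a filtration to which $g_t$ and $h_t$ are adapted, with the preliminary queries known at time $-1$, and with $g_t$ independent of $\FF_{t-1}$ for $t\geq 0$. Then $x_t,e_t,\rho_t,m_t$ and $\Pi_t$ are $\FF_{t-1}$-measurable. The next three results hold for any adapted inputs $h_t$ in the span of the $u_a$ with $|h_t|\le(\log N)^2$, uniformly over such inputs.

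\subsection{The trajectory keeps meeting fresh couplings}

Write $x_t=\omega_{t-1}+y_t$.

\begin{lemma}\label{fresh}
W.o.p., for all $1\le t\le T_*$,
\beq
\|\Gamma_t\|\prec1,\qquad|\Pi_{t-1}\Phi(x_t)|\le\eps,\qquad|y_t|+|m_t|+|\mu_t-1|\prec\eps .
\eeq
In particular $1-\rho_t\le\eps^2$.
\end{lemma}

\begin{proof}
Put $\tilde e_j=e_j-\Phi(\omega_{j-1})$ for $j\ge1$, and $\tilde e_j=e_j$ for $j\le0$. The projector $\Pi_{t-1}$ and the tensors $\tilde e_j$ with $j<t$ are independent of $\omega_{t-1}$. So the following hold w.o.p., for all times up to $T_*$.
\begin{itemize}
\item The matrix with columns $g_j$ has norm $\prec1$, and $||g_j|-1|\le N^{-1/3}$.
\item $|\omega_i\cdot\omega_j|\prec N^{-1/2}$ for $i\ne j$, and $|\tilde e_j[\omega_{t-1}]|\prec N^{-1/2}|\tilde e_j|$ for $j<t$.
\item $|\Pi_{t-1}\Phi(\omega_{t-1})|\le N^{-1/5}$.
\end{itemize}
For the last item, Eq.~\eqref{sphere} bounds the conditional mean square by $2/N+C(T_*+D)N^{-3/2}\prec N^{-1/2}$, and the quantity is Lipschitz in $\omega_{t-1}$.

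On this event we argue by induction. Suppose that $|\Pi_{j-1}\Phi(x_j)|\le\eps$ for $1\le j<t$. For these $j$ we have $|m_j|\prec\eps$ and $1-\rho_j\le\eps^2$, hence $|r_j+\eps h_j-\omega_j|\prec\eps$. Since $y_1=0$, it follows that $|\mu_j-1|$, $|y_{j+1}|$ and $|\tilde e_j|$ are all $\prec\eps$, with constants that do not depend on $t$.

Let $X=X(\omega_{t-1},y_t)$. By Eq.~\eqref{poly} and the bound $|\Xi(a+b)-\Xi(a)-\Xi(b)|\le C|ab|$,
\begin{align}
\sum_{j<t}\langle\tilde e_j,X\rangle^2&\prec\frac{(D+T_*\eps^2)\,\eps^2}{N}\prec\eps^4,\\
\sum_{1\le j<t}\langle\Phi(\omega_{j-1}),X\rangle^2&\le C\sum_{1\le j<t}(\omega_{j-1}\cdot\omega_{t-1})^2(\omega_{j-1}\cdot y_t)^2\prec\frac{\eps^2}{N}.
\end{align}
Thus $|\Pi_{t-1}X|\prec\eps^2$. As $\Phi(x_t)=\Phi(\omega_{t-1})+X+\Phi(y_t)$, we get $|\Pi_{t-1}\Phi(x_t)|\prec\eps^2$. This is less than $\eps$ for large $N$.
\end{proof}

Let $\BB_t\in\FF_t$ be the event that, for all $j\le t$, we have $|g_j|\le2$ and the bounds of Lemma~\ref{fresh} on $\Gamma_j$, $\mu_j$, $y_{j+1}$ and $\Pi_j\Phi(x_{j+1})$. These events decrease with $t$ and hold w.o.p.

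\subsection{The coherent response and the remainder}

We define the coherent response by running the input through the couplings revealed at the start:
\beq
a_1=0,\qquad \bar r_t=\Gamma_0\Phi(a_t),\qquad a_{t+1}=\frac{\bar r_t+\eps h_t}{\mu_t}.
\label{coherent}
\eeq
Both $a_t$ and $\bar r_t$ lie in $E$.

\begin{lemma}\label{closure}
On $\BB_{t-1}$ we have $|a_t|\prec\eps$ and $|(1-\Pi_0)\Phi(a_t)|\le N^{-3/2}$.
\end{lemma}

\begin{proof}
In Eq.~\eqref{coherent}, replace $\eps$ by $\lambda\eps$ with $\lambda$ complex, keeping the $\mu_j$ and $h_j$ fixed. For $|\lambda|\le\eps^{-1/2}$, induction and the bound $|\Phi(a)|\le C|a|^2$ show that $a_t(\lambda)$ is holomorphic, with $|a_t(\lambda)|\le4|\lambda|\eps(\log N)^2$.

Let $l\le k$. By induction on $t$, the coefficient of $\lambda^l$ in $a_t(\lambda)$ is a combination of the $v_\tree$ with $l$ leaves, and its coefficient in $\Phi(a_t(\lambda))$ is a combination of the $V_\tree$ with $l$ leaves. So $(1-\Pi_0)\Phi(a_t(\lambda))$ has a zero of order greater than $k$ at the origin, and it is bounded by one on the disc. By the Schwarz lemma, its norm at $\lambda=1$ is at most $\eps^{k/2}\le N^{-3/2}$.
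\end{proof}

\begin{proposition}\label{white}
Define $b_t$ by
\beq
r_t=\rho_tg_t+\bar r_t+\Gamma_0\iota+b_t .
\eeq
W.o.p., the $N\times T_*$ matrix with columns $b_t$ has operator norm $\prec\eps$.
\end{proposition}

\begin{proof}
Let $\hat b_t=b_t\mathbf 1_{\BB_{t-1}}$. This vector is $\FF_{t-1}$-measurable, and $|\hat b_t|\prec\eps$. Let $\ell=\lceil\log N\rceil$. We first show that
\beq
\big\|\EE[\hat b_t\hat b_t^T\,|\,\FF_{\max(t-\ell,-1)}]\big\|\prec\eps^2/N .
\label{cov}
\eeq
Fix $s\ge-1$, condition on $\FF_s$, and put $\lambda_t^2=\|\EE[\hat b_t\hat b_t^T|\FF_s]\|$, with $\lambda_0=0$. Let $s+2\le t\le s+\ell$, so that $\omega_{t-1}$ is still uniform. We have $y_1-a_1=0$ and, for $t\ge2$,
\beq
y_t-a_t=\frac{b_{t-1}+\Gamma_0\iota}{\mu_{t-1}}+\left(\frac{\rho_{t-1}|g_{t-1}|}{\mu_{t-1}}-1\right)\omega_{t-1}.
\eeq
Hence $(y_t-a_t)\mathbf 1_{\BB_{t-1}}$ satisfies the hypothesis of Eq.~\eqref{iso} with $\lambda\prec\lambda_{t-1}+N^{-1/2}$.

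Take a unit vector $v$ and put $A=\Gamma_s^Tv$. This tensor is $\FF_s$-measurable, and $|A|\prec1$ on $\BB_{t-1}$. We have the identity
\beq
\begin{split}
v\cdot b_t={}&\langle A,\Phi(\omega_{t-1})-\iota\rangle+\langle A,X(\omega_{t-1},y_t)\rangle+\langle A,\Phi(y_t)-\Phi(a_t)\rangle\\
&+\langle A,(1-\Pi_0)\Phi(a_t)\rangle+\sum_{s<j<t}(v\cdot g_j)\langle e_j,\Phi(x_t)\rangle .
\end{split}
\eeq
We bound the conditional $L^2$ norms of the five terms on $\BB_{t-1}$.
\begin{itemize}
\item The first has norm $\prec N^{-3/4}$ by Eq.~\eqref{sphere}.
\item The second is pointwise $\prec\eps|A[\omega_{t-1}]|$, so its norm is $\prec\eps N^{-1/2}$.
\item For the third, write $\Phi(y_t)-\Phi(a_t)=X(y_t-a_t,a_t)+\Phi(y_t-a_t)$. The term is pointwise $\prec\eps|A[y_t-a_t]|$, so its norm is $\prec\eps(\lambda_{t-1}+N^{-1/2})$.
\item The fourth is $\prec N^{-3/2}$ by Lemma~\ref{closure}.
\item The fifth is at most $\eps(\sum_{s<j<t}(v\cdot g_j)^2)^{1/2}$, so its norm is at most $\eps\sqrt{\ell/N}$.
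\end{itemize}
Therefore $\lambda_t\le\delta(\lambda_{t-1}+N^{-1/2})$, with $\delta\prec\eps$ independent of $s$ and $t$. We have $\lambda_{s+1}\le1$ and $\delta\le e^{-2}$, so iterating gives $\lambda_{s+\ell}\prec\eps N^{-1/2}$. For $s=-1$ the same bound holds at every step, since $\lambda_0=0$. This proves Eq.~\eqref{cov}.

We conclude with the matrix Laplace method \cite{aw}. Choose a deterministic $\beta\prec\eps$ such that $Z_t=\hat b_t\hat b_t^T/\beta^2$ satisfies $0\le Z_t\le I$ and has conditional expectation at most $I/N$ in Eq.~\eqref{cov}. Sum the $Z_t$ over one residue class modulo $\ell$. Applying the Golden--Thompson inequality and $e^{Z_t}\le I+2Z_t$ one term at a time, we get
\beq
\EE\,{\rm tr}\exp\Big(\sum Z_t\Big)\le N(1+2/N)^{T_*}.
\eeq
By Markov's inequality, $\|\sum Z_t\|\prec1$ w.o.p. Adding the $\ell$ classes proves the proposition.
\end{proof}

\subsection{The conditional mean can be read from the currents}

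We now take the training input $z_n=f_n$. The coherent response contains the monomials of past inputs, as do the random reservoirs of Ref.~\cite{cuchiero}.

\begin{lemma}\label{readout}
There is an $\FF_{-1}$-measurable matrix $W^*$, with rows in $E$ and $|W^*|\le N^{1/4}$, such that $T^{-1}\sum_{n\le T}|W^*r_{n\Delta}-F_n|^2\to0$ in probability.
\end{lemma}

\begin{proof}
W.o.p.\ the Gram matrix of the vectors $u_a$ and $g_j$, $j<0$, is within $N^{-1/3}$ of the identity in operator norm. Then $|v_\tree|,|V_\tree|\le(1+N^{-1/3})^k\le2$ for all trees with at most $k$ leaves. Up to errors $O(N^{-1/3})$, we have
\beq
u_a\cdot a_{t+1}\simeq\frac{\eps\,u_a\cdot h_t}{\mu_t},\qquad
v_\tree\cdot a_{t+1}\simeq\frac{v_\tree\cdot\bar r_t}{\mu_t},\qquad
v_\tree\cdot\bar r_t\simeq\langle V_\tree,\Phi(a_t)\rangle=c_p\prod_{i=1}^p(v_{\tree_i}\cdot a_t),
\eeq
where $\tree$ is not a single leaf. We iterate these relations from the root to the leaves. The factors $v_{\tree_i}\cdot a_t$ are $o(1)$ and $1/\mu_t\le2$, so the total error is $O(k2^kN^{-1/3})$. For $t$ larger than the height of $\tree$ we obtain
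\beq
v_\tree\cdot\bar r_t=c_\tree\,\eps^{|\tree|}\,\big(1+O_\prec(\eps)\big)\prod_{\text{leaves}}\big(u_{\rm label}\cdot h_{t-{\rm depth}}\big)+O(N^{-1/4}).
\label{monomial}
\eeq
Here $|\tree|$ is the number of leaves, and $c_\tree$ is the product of the $c_p$ over the internal vertices.

Take $t=n\Delta$. A leaf with label $0$ contributes a factor $1$. A leaf with label $a\ge1$ and depth in $((j-1)\Delta,j\Delta]$ contributes $f^a_{n-j}$. Fix a monomial of degree $q$ in $f_{n-1},\dots,f_{n-L}$. Choose $p$ and $H\geq 1$, independent of $N$, with $c_p>0$, $p^H\ge q$ and $H\le\Delta$ for large $N$. This is possible for all $q$ in the first two cases of (A3), and it is always possible for $q\le1$.

Start from the full $p$-ary tree of height $H$, and assign one leaf to each factor of the monomial. For a factor $f^a_{n-j}$, prolong that leaf by a path of length $(j-1)\Delta$ ending with the label $a$. Give each new internal vertex $p-1$ further leaves, and label all remaining leaves $0$. The resulting tree has $O(\Delta)\ll k$ leaves, and $c_\tree\eps^{|\tree|}=N^{-o(1)}$ by Eq.~\eqref{scaling}. By Eq.~\eqref{monomial}, the vector $v_\tree/(c_\tree\eps^{|\tree|})$ reads the monomial from $\bar r_{n\Delta}$ with an error $o(1)$, uniformly in $L<n\le T$.

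Hence any fixed polynomial of finitely many past values is read from $\bar r_{n\Delta}$ by a matrix $W^*$ of norm $N^{o(1)}$. The first $L$ times contribute $o(T)$ to the squared error. By Proposition~\ref{white}, the matrix with columns $r_t-\bar r_t$ has norm $\prec1$, so $\sum_t|W^*(r_t-\bar r_t)|^2\le N^{o(1)}$.

Finally, $F_n$ is an $L^2$ limit of such polynomials. This follows from martingale convergence and from the density of polynomials in $L^2$ of a law with an exponential moment. For Gaussian $f$, affine functions suffice. We conclude by letting the approximating polynomial improve slowly enough with $N$, and setting $W^*=0$ if its norm exceeds $N^{1/4}$.
\end{proof}

\section{The dynamics of the readout weights}\label{sec:learning}

In this section training is never halted, and $\FF_t$ is generated by the $g_j$ with $j\le t$ and the $f_n$ with $n\Delta\le t$. The sequence $(g_j)$ is independent of the target. Only the sampling times matter, so within this section $r_n,m_n,\rho_n,g_n$ denote the values at time $n\Delta$.

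\begin{proposition}\label{weights}
Let $n$ be uniform on $\{1,\dots,T\}$ and independent of everything else. For both algorithms and every fixed $1\le j\le K$, in probability,
\beq
\frac1NW_nW_n^T-\theta(n/N)\,\Sigma\to0,\qquad W_nm_{n+j}-F_{n+j}\to0 .
\eeq
\end{proposition}

Given the currents, both rules are linear in the target. By polarization it is enough to treat one fixed projection of it. We keep the symbols $f_n,F_n,\eta_n$ for the projected quantities, write $w_n,w^*\in\RR^N$ for the corresponding weights, and put $\sigma^2=\EE\eta_n^2$. We will show that, at a uniform time $n$,
\beq
\frac{|w_{n-1}|^2}N-\theta(n/N)\sigma^2\to0,\qquad w_{n-1}\cdot m_n-F_n\to0,\qquad\text{and}\qquad\sum_{j\le T}|w_j-w_{j-1}|^2=O(T).
\label{goal}
\eeq
Here and below, limits and the symbols $O$ and $o$ are meant in probability. Equation~\eqref{goal} implies the proposition. Indeed, a fixed shift of a uniform time changes its law by $o(1)$ in total variation. Moreover $|w_{n+j-1}-w_n|=O(1)$, while $|m_{n+j}|\prec\eps$.

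We collect some tools. Put $\GG_n=\FF_{n\Delta-1}$. Given $\GG_n$, the variables $\eta_n$ and $g_n$ are centered and independent, and $w_{n-1},m_n,\rho_n,F_n$ are known. Let $\mathsf R$ and $\mathsf G$ be the matrices with columns $(1-P)r_n$ and $(1-P)g_n$, $n\le T$. Since $\bar r_t$ and $\Gamma_0\iota$ lie in $E$, Sec.~\ref{sec:chaos} gives, w.o.p.,
\beq
\|\mathsf R-\mathsf G\|\prec\eps,\qquad\|\mathsf R\|\prec1,\qquad|r_n-g_n|+|Pr_n|+\big||r_n|-1\big|\prec\eps .
\label{tools}
\eeq
A sum $M$ of martingale differences with predictable variation $\langle M\rangle$ obeys
\beq
\PP\Big(\max_{n\le T}|M_n|>N^{2/3},\ \langle M\rangle_T\le N^{6/5}\Big)\le N^{6/5-4/3}\to0,
\label{mart}
\eeq
by stopping and Doob's inequality. By (A1), $\max_{n\le T}\EE[\eta_n^2|\GG_n]\le N^{1/10}$ with probability tending to one.

We call a sequence $\delta_n$ \emph{negligible} if $\sum_{n\le T}\delta_n^2=o(T)$. Such a sequence tends to zero at a uniform time. Put $\eta^*_n=f_n-w^*\cdot r_n$. By Lemma~\ref{readout}, $\eta_n^*-\eta_n$ is negligible.

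\subsection{FORCE-I}

Write the update as $w_n=w_{n-1}+\alpha_nr_n$. Equation~\eqref{force1} gives the energy balance
\beq
|w_n-w^*|^2-|w_{n-1}-w^*|^2=2\alpha_n\eta_n^*-(2/\gamma-1)\,\alpha_n^2|r_n|^2 .
\eeq
Summing, and using the Cauchy--Schwarz inequality, we get $\sum_{n\le T}\alpha_n^2=O(T)$ and $\max_{n\le T}|w_n|^2=O(T)$. This proves the last part of Eq.~\eqref{goal}.

We split the weights into $w_n^\perp=(1-P)w_n$ and $p_n=Pw_n-w^*$, and define
\beq
\zeta_n=w^\perp_{n-1}\cdot g_n,\qquad\chi_n=p_{n-1}\cdot r_n,\qquad\nu_n=w^\perp_{n-1}\cdot(r_n-g_n).
\eeq
The vector $(\nu_n)$ is obtained by applying to $(\alpha_n)$ the strictly lower triangular part of $(\mathsf R-\mathsf G)^T\mathsf R$. Taking this part multiplies the norm by at most $\lceil\log_2T\rceil$. Indeed, a dyadic decomposition writes it as that many matrices, each made of submatrices with disjoint rows and columns. By Eq.~\eqref{tools}, $\nu_n$ is negligible. Since
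\beq
f_n-w_{n-1}\cdot r_n=\eta_n^*-\zeta_n-\chi_n-\nu_n,
\label{error}
\eeq
we obtain
\beq
\alpha_n=\gamma(\eta_n-\zeta_n-\chi_n+\delta_n)\qquad\text{with $\delta_n$ negligible.}
\label{alpha}
\eeq
Given $\GG_n$, the variable $\zeta_n$ is a centered Gaussian with variance $S_{n-1}$, where $S_n=|w_n^\perp|^2/N$. With probability tending to one we therefore have $\max_nS_n\prec1$ and $\max_n|\zeta_n|\prec1$, and then $\sum\chi_n^2\prec T$ by Eq.~\eqref{alpha}.

\paragraph*{The coherent error vanishes --}
We have $|p_n|^2-|p_{n-1}|^2=2\alpha_n\chi_n+\alpha_n^2|Pr_n|^2$. Summing, inserting Eq.~\eqref{alpha} and using $2\chi_n\delta_n\le\chi_n^2+\delta_n^2$, we find
\beq
\gamma\sum_{n\le T}\chi_n^2\le|w^*|^2+2\gamma\sum_{n\le T}\chi_n(\eta_n-\zeta_n)+o(T).
\eeq
The variable $\chi_n$ is determined by $\GG_n$ and $Pg_n$. Given these, $\eta_n-\zeta_n$ is centered, because $\zeta_n$ involves only $(1-P)g_n$. The sum on the right is thus a martingale to which Eq.~\eqref{mart} applies. Hence $\chi_n$ is negligible. By Eq.~\eqref{alpha}, so is $\alpha_n-\gamma(\eta_n-\zeta_n)$, and $\sum\zeta_n^2=O(T)$.

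\paragraph*{The remaining weights thermalize --}
Put $\kappa=\gamma(2-\gamma)$. We have
\beq
\begin{split}
N(S_n-S_{n-1})&=2\alpha_n(\zeta_n+\nu_n)+\alpha_n^2|(1-P)r_n|^2\\
&=\gamma^2\eta_n^2-\kappa S_{n-1}+\big[\kappa(S_{n-1}-\zeta_n^2)+2\gamma(1-\gamma)\eta_n\zeta_n\big]+{\rm err}_n ,
\end{split}
\label{balance}
\eeq
where $\sum|{\rm err}_n|=o(T)$ by the Cauchy--Schwarz inequality. The bracket is a martingale difference $M_n-M_{n-1}$, and $\max|M_n|\le N^{2/3}$ with probability tending to one, by Eq.~\eqref{mart}. Solving the recursion gives
\beq
S_n=\frac1N\sum_{j=1}^n\Big(1-\frac\kappa N\Big)^{n-j}\big(\gamma^2\eta_j^2+M_j-M_{j-1}+{\rm err}_j\big).
\eeq
By summation by parts, the martingale contributes $o(1)$ uniformly in $n$. The absolute contribution of the errors, averaged over $n\le T$, is at most $\sum|{\rm err}_j|/(\kappa T)=o(1)$. By the $L^1$ ergodic theorem and summation by parts, replacing $\eta_j^2$ by $\sigma^2$ costs $o(1)$ in $L^1$, uniformly in $n$. At a uniform time we therefore have
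\beq
S_n=\frac{\gamma^2\sigma^2}{\kappa}\big(1-e^{-\kappa n/N}\big)+o(1)=\theta(n/N)\,\sigma^2+o(1).
\label{Sn}
\eeq

Finally, Eq.~\eqref{error} shows that $F_n-w_{n-1}\cdot r_n+\zeta_n$ is negligible. Given $\GG_n$, it is Gaussian with mean $F_n-w_{n-1}\cdot m_n$ and variance at least $\rho_n^2|Pw_{n-1}|^2/N$. A conditionally Gaussian variable tends to zero in probability only if its conditional mean and variance do. Together with Eq.~\eqref{Sn}, this proves Eq.~\eqref{goal}.

\subsection{FORCE-II}

Now $T\le(1-c)N$, and we put $S_n=|w_n|^2/N$. W.o.p.\ the singular values of $\mathsf G$ are bounded above and away from zero. By Eq.~\eqref{tools} the same holds for $\mathsf R$. In particular the $r_n$ are linearly independent.

The vector $w^*+\mathsf R(\mathsf R^T\mathsf R)^{-1}\eta^*$ interpolates all $T$ samples. By minimality,
\beq
|w_T|^2\le|w^*|^2+\eta^{*T}(\mathsf R^T\mathsf R)^{-1}\eta^*=\eta^T(\mathsf G^T\mathsf G)^{-1}\eta+o(N).
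\eeq
The vector $\eta$ is independent of $\mathsf G$. By rotation invariance, $N|\eta|^2/\eta^T(\mathsf G^T\mathsf G)^{-1}\eta$ is a chi-squared variable with $N-\dim E-T+1$ degrees of freedom. Hence
\beq
(N-T)S_T\le\sigma^2T+o(N).
\label{upper}
\eeq

Let $O_n$ be the projector onto the orthogonal complement of $r_1,\dots,r_n$. The increment $w_n-w_{n-1}$ is parallel to $O_{n-1}r_n$ and orthogonal to $w_{n-1}$. Therefore
\beq
(f_n-w_{n-1}\cdot r_n)^2=N(S_n-S_{n-1})\,|O_{n-1}r_n|^2 .
\eeq
In particular $S_n$ increases, it is $O(1)$ by Eq.~\eqref{upper}, and the last part of Eq.~\eqref{goal} holds. Since $g_n$ is independent of $O_{n-1}$, Eq.~\eqref{tools} gives $|O_{n-1}r_n|^2=1-(n-1)/N+o(1)$ uniformly in $n$. Summing by parts, uniformly in $n\le T$,
\beq
\sum_{j\le n}(f_j-w_{j-1}\cdot r_j)^2=(N-n)S_n+\sum_{j\le n}S_j+o(N).
\label{sum1}
\eeq

Now write $f_j-w_{j-1}\cdot r_j=\chi_j+\eta_j-\zeta_j$, this time with $\chi_j=F_j-w_{j-1}\cdot m_j$ and $\zeta_j=\rho_jw_{j-1}\cdot g_j$. Here $\chi_j$ is $\GG_j$-measurable, and $\sum\chi_j^2\prec N$ by Eq.~\eqref{sum1}. We expand the square. We apply Eq.~\eqref{mart} to the cross terms and to $\zeta_j^2-\rho_j^2S_{j-1}$, and the ergodic theorem to $\eta_j^2$. The left side of Eq.~\eqref{sum1} becomes $\sum_{j\le n}\chi_j^2+\sigma^2n+\sum_{j\le n}S_j+o(N)$. Thus, uniformly in $n\le T$,
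\beq
(N-n)S_n=\sigma^2n+\sum_{j\le n}\chi_j^2+o(N).
\eeq
Comparing with Eq.~\eqref{upper} at $n=T$ shows that $\chi_j$ is negligible. Then $S_n=\sigma^2n/(N-n)+o(1)$. This proves Eq.~\eqref{goal} and completes the proof of Proposition~\ref{weights}.

\section{The post-training phase}\label{sec:free}

We now prove Theorem~\ref{main}. We return to the network time $t$, and put $s=n_h\Delta$ and $W=W_{n_h}$. At the sampling time $t=s+j\Delta$ the output is
\beq
z_{n_h+j}=Wm_t+\rho_tWg_t .
\label{output}
\eeq
Given $\FF_{t-1}$, it is Gaussian with mean $Wm_t$ and covariance $\rho_t^2WW^T/N$. Lemma~\ref{fresh} and Proposition~\ref{weights} identify this covariance as $\theta(n_h/N)\Sigma+o(1)$. Note that $\theta(n_h/N)$ is bounded, and that it is bounded away from zero in probability because $T\ge cN$.

The mean needs more work. Proposition~\ref{weights} controls it when the input is the target, which is independent of the $g_t$. After halting, the input is a function of the $g_t$, and its law may differ from that of the target. We deal with these two differences in turn.

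\subsection{A shadow trajectory}

Let $P_W$ be the projector onto the row space of $W$, and let $\tilde g_t$ be independent copies of the $g_t$. For $t>s$ define
\beq
g'_t=(1-P_W)g_t+P_W\tilde g_t .
\eeq
Given $\FF_s$, these are independent $\NN(0,I/N)$ vectors, and they are independent of $(P_Wg_t)_{t>s}$. The shadow trajectory, marked by primes, follows Eqs.~\eqref{dyn} and \eqref{reveal} with $g'_t$ in place of $g_t$ for $t>s$. It receives the same inputs $h_t$ as the true trajectory. Lemma~\ref{fresh} applies to both, in the filtration enlarged by the $\tilde g_t$.

\begin{lemma}\label{shadow}
In probability, $\max_{s<t\le s+K\Delta}|Wm_t-Wm_t'|\to0$.
\end{lemma}

\begin{proof}
Since $P_W$ has rank at most $d$, we have $|g_t-g_t'|\prec N^{-1/2}$ w.o.p. Suppose that $\delta$ bounds these differences, as well as $|x_t-x'_t|$ and all $|e_j-e'_j|$ with $j<t$. Then $\Pi_{t-1}$ and $\Gamma_{t-1}$ differ from their shadows by at most $CK\Delta\delta$ in norm. In both trajectories $\rho_t,\mu_t\ge1/2$ and $\|\Gamma_{t-1}\|\prec1$. So $e_t$, $\rho_t$, $m_t$ and $x_{t+1}$ differ from their shadows by $\prec\delta$. Starting from $x_{s+1}=x'_{s+1}$ and iterating, we get
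\beq
|x_t-x'_t|\le(\log N)^{C\Delta}N^{-1/2},\qquad s<t\le s+K\Delta,
\label{close}
\eeq
where $C$ depends on $K$.

Write
\beq
Wm_t=W\Gamma_s\Phi(x_t)+\sum_{s<j<t}Wg_j\,\langle e_j,\Phi(x_t)\rangle .
\eeq
By Lemma~\ref{fresh} the sum is $\prec\eps|W|/\sqrt N$ w.o.p., and the same holds for the shadow. Let $A$ be a row of $W\Gamma_s$, so that $|A|\prec|W|$. For $t\ge s+2$ it is independent of $\omega_{t-1}$, and hence $|A[x_t]|\le|A[\omega_{t-1}]|+|A||y_t|\prec\eps|A|$. By Eqs.~\eqref{poly} and \eqref{close},
\beq
|\langle A,\Phi(x'_t)-\Phi(x_t)\rangle|\le C|A[x_t]|\,|x_t'-x_t|+C|A|\,|x_t'-x_t|^2\prec\eps\,(\log N)^{C\Delta}\frac{|W|}{\sqrt N}.
\eeq
For $t=s+1$ the left side is zero. Now $|W|/\sqrt N$ is bounded in probability, and $\eps(\log N)^{C\Delta}\to0$ by Eq.~\eqref{scaling}.
\end{proof}

\subsection{From the target to the output}

Let $\mathcal Z$ consist of $n_h$, the variables generating $\FF_s$, and $(g'_t)_{t>s}$. Fix $0\le j<K$, and write
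\beq
\mathbf z=(z_{n_h+1},\dots,z_{n_h+j}),\qquad\mathbf f=(f_{n_h+1},\dots,f_{n_h+j}).
\eeq
With the convention $z_{\le n_h}=f_{\le n_h}$, the error
\beq
\mathcal E(\mathcal Z,\mathbf z)=Wm'_{s+(j+1)\Delta}-F(z_{n_h+j},z_{n_h+j-1},\dots)
\eeq
is a measurable function of $\mathcal Z$ and $\mathbf z$. If we substitute $\mathbf f$ for $\mathbf z$, the shadow trajectory has the law of continued training, jointly with $W$ and the target. So $\mathcal E(\mathcal Z,\mathbf f)\to0$ in probability, by Proposition~\ref{weights}.

Suppose that $\mathbf z$ is bounded in probability, which is trivial for $j=0$. We claim that for every $\delta>0$ there is $C_\delta$ such that, for large $N$ and all measurable sets $\mathcal A$,
\beq
\PP\big((\mathcal Z,\mathbf z)\in\mathcal A\big)\le\delta+C_\delta\,\PP\big((\mathcal Z,\mathbf f)\in\mathcal A\big).
\label{contiguity}
\eeq
To prove this, choose $L$ so that, outside an event of probability $\delta/2$, we have $|\mathbf z|\le L$, $WW^T/N\ge I/L$, and $\rho_t\ge1/2$ at all times. Conditioning on $\mathcal Z$ does not change the Gaussian law of $Wg_t$ given the past. By Eq.~\eqref{output}, the law of $\mathbf z$ given $\mathcal Z$, restricted to the good event, thus has a density bounded by a constant $C'$.

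The law of $\mathbf f$ given $\mathcal Z$ has the density $\pi(\,\cdot\,|f_{\le n_h})$, which is positive almost everywhere by (A2). By stationarity and dominated convergence there is $b>0$, independent of $N$, such that
\beq
C'\,\EE\,{\rm Leb}\{\mathbf y:\ |\mathbf y|\le L,\ \pi(\mathbf y|f_{\le n_h})<b\}\le\delta/2 .
\eeq
Splitting $\mathcal A$ according to whether $\pi<b$ gives Eq.~\eqref{contiguity}, with $C_\delta=C'/b$.

Equation~\eqref{contiguity} implies that $\mathcal E(\mathcal Z,\mathbf z)\to0$ in probability. By Lemma~\ref{shadow},
\beq
Wm_{s+(j+1)\Delta}-F(z_{n_h+j},z_{n_h+j-1},\dots)\to0\qquad\text{in probability.}
\label{mean}
\eeq
It also implies that $F(z_{n_h+j},z_{n_h+j-1},\dots)$ is bounded in probability, because $F_{n_h+j+1}$ is. By Eqs.~\eqref{output} and \eqref{mean}, $z_{n_h+j+1}$ is then bounded in probability. By induction, Eq.~\eqref{mean} holds for all $j<K$.

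We now couple the output with the recursion \eqref{effective}, using a maximal coupling at each step. Given $n_h$ and $\FF_s$, the total variation distance between the two laws is at most the conditional expectation of
\beq
\sum_{j=1}^K d_{\rm TV}\Big(\NN\big(Wm_{s+j\Delta},\,\rho_{s+j\Delta}^2WW^T/N\big),\ \NN\big(F(z_{n_h+j-1},\dots),\,\theta(n_h/N)\Sigma\big)\Big).
\eeq
Each term is bounded by one and tends to zero in probability, so the expected distance tends to zero. The record $\mathcal D$ is determined by $n_h$ and $\FF_s$, and it contains $n_h$ and $f_{\le n_h}$. By convexity of the distance, the same conclusion holds given $\mathcal D$.

Finally, the $K$ outputs are bounded in probability. So with probability tending to one, the cutoff introduced in Sec.~\ref{sec:chaos} never acts, and the networks with and without it coincide. This proves Theorem~\ref{main}.

\section{Conclusion and perspectives}\label{sec:conclusion}

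For weakly driven spherical random maps without a linear term, we have determined the finite-horizon law of the output after training on a stochastic signal, for most halting times. The readout learns the conditional mean of the signal from a subspace of dimension $N^{o(1)}$. Its other components store the covariance of the innovations, and chaos converts them back into noise. For FORCE-I at the error-free rate, Eq.~\eqref{balance} reduces to ${\rm d}S/{\rm d}\tau=\sigma^2-S$. This relaxation is what makes the network a sampler of its training signal.

The following questions are not settled by our proof.
\begin{enumerate}
\item \emph{Leaky and linear dynamics.--} With a leak, and in particular in continuous time, the chaotic activity is correlated in time. With a linear term, a finite fraction of the force is revealed after $N$ steps. Lemma~\ref{fresh} does not extend to either case, and we do not know in what form the calibration survives.
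\item \emph{Long autonomous runs.--} We control fixed horizons, and hence some slowly diverging ones. Longer runs visit rare histories on which the learned drift is not controlled. The invariant measure of the frozen network remains to be understood.
\item \emph{Finite size.--} Our assumptions on the target are qualitative, and the theorem gives no rate. Rates for smooth, mixing targets, valid at every halting time and at fixed feedback strength, would show how large a network must be for the effect to be useful.
\item \emph{State-dependent noise.--} The network learns a single covariance $\Sigma$, which is why general data need the encoding \eqref{encoding}. It would be interesting to know whether a feedback that gates the chaotic activity lets the same rule learn a covariance that depends on the past.
\end{enumerate}

\end{document}
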